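# A phase transition for first order deniability in Ising models

Claude

*Autonomous unpublished manuscript*

## Abstract

A server wants to learn how $m$ binary ratings interact. Public users reveal their ratings. Each private user sends one message, which with high probability may move the server's belief about any single rating by at most $\varepsilon$. How many public users are needed before a private user is worth a constant fraction of a public one? We study Ising models on a known graph of degree at most $\Delta$, with couplings at most $\beta$ and bounded fields. For one round of messages and every small $\varepsilon\ge m^{-1/4}$, we determine the worst case answer up to logarithmic factors. It is $1/\varepsilon^2$ if $(\Delta-1)\tanh\beta<1$, and $\sqrt m/\varepsilon$ if $(\Delta-1)\tanh\beta>1$. The lower bounds hold for all mechanisms. A transition at the same point persists when users are queried sequentially.

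## 1 Introduction

Differential privacy is expensive when there are many items. In the local model, the effective number of users is divided by the dimension ([2]). Even a trusted curator needs polynomially many users to estimate the parameters of a graphical model ([3]), whereas logarithmically many suffice without privacy ([8, 9]).

Xin and Jaakkola ([1]) proposed a different arrangement. A few public users provide an initial model. Private users then disclose how their ratings relate to each other, while each individual rating remains deniable. They supported the mechanism by experiments and suggested graphical models as the next application. The statistical question was left open: how much is a deniable user worth, and how does this depend on the number of public users?

For binary ratings, their continuous mechanism releases the rating vector up to a random global sign. This hides each rating perfectly if the population is symmetric under that sign change. Otherwise it can fail completely. If the ratings are independent with mean $0.1$, a majority vote recovers the sign and hence every rating. A mechanism must therefore be adapted to the population, which is the object being estimated.

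Earlier work addresses parts of this problem. Messages exactly independent of each coordinate are studied in [4] for a known distribution. Mechanisms designed from empirical distributions appear in [5], and combinations of a small trusted sample with local differential privacy in [6]. Closest to our conclusion, Ghosh and Kleinberg ([7]) found a phase transition in how much the *worst* differentially private mechanism reveals under an Ising prior. That leaves open whether a well designed mechanism can avoid the transition.

We show that none can. Below the tree uniqueness threshold, a nearly dimension-free number of public users makes private users as informative as public ones, up to a constant. Above it, about $\sqrt m/\varepsilon$ public users are necessary and sufficient. Estimation without privacy has no such transition.

Our mechanism combines the interaction screening weights of [9] with the second order bias of orthogonal estimating equations ([10]). Our lower bound is a second order relative of fingerprinting arguments ([11, 12]), applied to a network of Sly's gadgets ([13, 14]).

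## 2 Problem formulation and summary of results

**Setup without privacy** Fix $\Delta\ge3$ and $\beta>0$. The items are the vertices of a known graph of maximum degree at most $\Delta$. Rating vectors $X\in\{\pm1\}^m$ are independent samples from

$$P(x)\propto\exp\Big(\sum_{e=ij}J_ex_ix_j+\sum_i h_ix_i\Big),\qquad |J_e|\le\beta,\quad |h_i|\le1. \tag{1}$$

An estimator is *$\alpha$-accurate* if $\Pr(|\hat J_e-J_e|>\alpha)\le1/4$ for every model (1) on the graph and every edge $e$. With $n\ge1$ unprotected users, the best achievable $\alpha^{-2}$ is of order $n$.

Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\Delta$ and $\beta$.

**Setup with privacy** The server sees the ratings of $n_0$ public users. Put $N_0=1+n_0$. Each of $n$ private users, in turn, passes $X$ through a channel chosen by the server and sends the output $Y$. The transcript consists of the public ratings, the server's coins and the messages. A *sequential* protocol may choose each channel from the transcript so far. A *one-shot* protocol does not use earlier messages for this choice. Messages may be arbitrarily long, and we write them as discrete only for notation.

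**Definition 2.1.** *A protocol is $\varepsilon$-deniable if, for every model (1) on the graph and every private user, with probability at least $1-m^{-3}$,*

$$\max_k\big|\mathbb E[X_k\mid\text{transcript}]-\mathbb EX_k\big|\le\varepsilon .$$

The expectations use the true model, so the observer may know the population exactly. The formal definition in [1] constrains each output coordinate separately. Ours constrains the whole message, and is an approximate form of the condition in [4]. Unlike differential privacy, it relies on the model and allows no side information about the user.

Let $N_{\rm eff}$ be the supremum of $\alpha^{-2}$ such that every graph admits an $\varepsilon$-deniable, $\alpha$-accurate, one-shot protocol. **Throughout, $m$ is sufficiently large and $m^{-1/4}\le\varepsilon\le\varepsilon_0$**, for a small constant $\varepsilon_0$.

**Theorem 2.2.**

*(a) If $(\Delta-1)\tanh\beta<1$, then*

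$$N_0+n\min\Big\{1,\varepsilon^2\Big(1+\frac{n_0}{\log m}\Big)\Big\}\ \lesssim\ N_{\rm eff}\ \lesssim\ N_0+n\min\{1,\varepsilon^2N_0\}.$$

*(b) If $(\Delta-1)\tanh\beta>1$ and $n_0\ge\sqrt m$, then*

$$N_0+n\min\Big\{1,\frac{\varepsilon^2N_0^2}{m\log^3m}\Big\}\ \lesssim\ N_{\rm eff}\ \lesssim\ N_0+n\min\Big\{1,\frac{\varepsilon^2N_0^2\log^Cm}{m}\Big\}.$$

*The left inequality holds for every $\beta$ and $n_0$.*

*(c) If $(\Delta-1)\tanh\beta>1$ and $n_0\le\sqrt m/(\varepsilon\log^Cm)$, then $N_{\rm eff}\lesssim N_0+n/\log m$.*

*(d) If $(\Delta-1)\tanh\beta>1$ and $n_0+n\le m^{1/7}$, then on some graph every $\varepsilon$-deniable, $\alpha$-accurate sequential protocol has $\alpha^{-2}\lesssim N_0$.*

**Summary of contributions** The coefficient of $n$ in these bounds measures the worth of one private user.

**1)** We locate, up to logarithms, the number of public users at which this worth becomes constant in one-shot protocols. It is $\varepsilon^{-2}$ below the threshold and $\sqrt m/\varepsilon$ above it.

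**2)** We show that sequential interaction does not remove the transition. With no public users, $O(\alpha^{-2}\varepsilon^{-2})$ private users suffice below the threshold. Above it, a small constant error requires more than $m^{1/7}$. See section 3.

**3)** We give one explicit mechanism that attains the rates on both sides. See section 4.

## 3 Analysis

We begin with limits that apply to every mechanism. A protocol has *memory $M$* if each channel is chosen using the data or messages of at most $M$ earlier users, fixed in advance. One-shot protocols have memory $n_0$, and sequential protocols have memory $n_0+n$. All proofs are in the supplementary material.

### 3.1 The cost of one edge

A message that is sensitive to a coupling cannot hide an endpoint of that edge under two different values of the coupling. The server's remaining uncertainty therefore limits what it can ask.

**Theorem 3.1.** *For every $\beta$, on a graph with one edge, any $\varepsilon$-deniable, $\alpha$-accurate protocol with memory $M$ satisfies*

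$$\alpha^{-2}\lesssim N_0+n\min\{1,\varepsilon^2(1+M)\}.$$

### 3.2 The cost of long range order

Above the threshold, the population can split into two types that affect many ratings. We first build a model in which nearly $m$ items are almost exactly independent given the type.

**Lemma 3.2.** *Suppose $(\Delta-1)\tanh\beta>1$. There are $d\ge m/\log^Cm$, $\lambda\in[c,C]$, and a zero field model (1) on at most $m-d$ vertices with the following property. It has $2d$ vertices of degree at most $\Delta-1$, called ports, whose joint law is proportional to $(1+O(m^{-10}))\cosh(\lambda\sum_ia_i)$.*

Adding fields and leaves to the ports suggests the following *two-type model*. The type $S$ is a uniform sign. Given $S$, the pairs $(A_i,B_i)\in\{\pm1\}^2$, $i\le d$, are independent, with

$$\mathbb E[A_i\mid S]=\tanh(h_i+S\lambda),\qquad \mathbb E[B_i\mid A_i,S]=b_i\mathbf 1\{A_i=1\}. \tag{2}$$

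Write $\theta_i=(b_i,h_i)$. A deniable message must hide $S$. Suppose the server knows each $\theta_i$ to within $r$. It can match the message laws of the two types to first order, but a mixed term of size $r^2$ remains in each pair. These terms accumulate to $r^2\sqrt d$. The next lemma shows that no channel escapes this effect.

**Lemma 3.3.** *In model (2), let $\lambda\in[c,C]$. Let the $\theta_i$ be independent, each supported on a square of side $2r$ inside $[-\frac12,\frac12]^2$ and with density $\gtrsim r^{-2}$ there. Let $Y$ be the output of a fixed channel applied to $(S,A,B)$, and let $I_i$ be its Fisher information about $b_i$. If $\Pr(|\mathbb E_\theta[S\mid Y]|>\varepsilon)\le\delta$ with $\varepsilon\le1/5$, then*

$$\frac1d\sum_i\mathbb EI_i\lesssim\varepsilon^2(x+x^{1/4})+\frac1d+\frac\delta{r^2},\qquad x=\frac{\log d}{d\,r^4}.$$

Combining the two lemmas gives our main lower bound.

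**Theorem 3.4.** *Suppose $(\Delta-1)\tanh\beta>1$. There is a graph on which any $\varepsilon$-deniable, $\alpha$-accurate protocol with memory $M\ge\varepsilon^{-2}$ satisfies*

$$\alpha^{-2}\lesssim N_0+n\Big(\varepsilon^2(x+x^{1/4})+\frac1M\Big),\qquad x=\frac{M^2\log^Cm}{m}.$$

## 4 A deniable mechanism for private users

For an edge $e=ij$, let $U=(X_i,X_j)$, and let $W$ collect the ratings of the other neighbors of $i$ and $j$. Put $r=(1+n_0/\log m)^{-1/2}$.

**Calibration.** Among the conditional laws of $U$ given $W$ allowed by (1), the server picks the one, $q(u\mid w)$, closest in sup norm to the public conditional frequencies. The choice is arbitrary if those frequencies are undefined. Each edge then has a bounded number of statistics, of three kinds:

$$g=\frac{X_iX_j}{q(U\mid W)},\qquad g_{u,w}=r\,\mathbf 1\{W=w\}\Big(\frac{\mathbf 1\{U=u\}}{q(u\mid w)}-1\Big),\qquad g_w=r^2\,\mathbf 1\{W=w\}. \tag{3}$$

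**Release.** Color the edges greedily with $2\Delta^2$ colors so that edges of one color neither meet nor are joined by an edge. Number the statistics of each edge, padding with zeros. Divide the private users evenly among the pairs (color, number). For each edge $e$ of her color, a user evaluates the statistic with her number. She sends an independent sign $Y_e$ whose mean is $\eta$ times that value. We always take $\eta\le c$, so that these means lie in $[-\frac12,\frac12]$.

The statistic $g$ carries the signal. If $q$ were exact, it would have mean zero given all ratings outside $e$ together with either endpoint. With an inexact $q$, its mean given the outside ratings measures the error in $J_e$, and depends on those ratings only at second order. The other two kinds remove the resulting bias, and need only be sent faintly.

**Theorem 4.1.** *The mechanism yields an $\alpha$-accurate estimator with $\alpha^{-2}\gtrsim N_0+n\eta^2$. It is $\varepsilon$-deniable in each of the following cases:*

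*(i) $\eta^2(r^2+mr^4)\log m\le c\,\varepsilon^2$, for any $\beta$;*

*(ii) $\eta r\le c\,\varepsilon$ and $(\Delta-1)\tanh\beta<1$.*

## 5 Conclusion

Public users do more than supply samples: they determine how much private users can safely say. For one-shot protocols in bounded degree Ising models, the number needed for constant efficiency jumps from $\varepsilon^{-2}$ to $\sqrt m/\varepsilon$ at the uniqueness threshold, up to logarithms.

Some cases remain open. Above the threshold with $n_0<\sqrt m$, our two bounds on the worth of a private user do not match. For sequential protocols we prove the transition but not the optimal rate. We do not treat the critical point or unknown graphs.

## Supplementary Material

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-K})$, where $K$ can be made any fixed number by adjusting constants. We use two elementary facts.

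**Comparing posteriors.** Let $P,P'$ be laws of $(Z,Y)$, and let $1/m\le\vartheta\le1/10$. Suppose $|\log(P/P')|\le\vartheta$ w.o.p. under both. Then, w.o.p. under both,

$$\tfrac23\le P(Y)/P'(Y)\le\tfrac32,\qquad \|P(\cdot\mid Y)-P'(\cdot\mid Y)\|_1\le10\vartheta. \tag{4}$$

Indeed, $|P-P'|\le\vartheta(P+P')$ outside an exceptional event. By Markov's inequality, w.o.p. that event carries at most a fraction $\vartheta$ of the $(P+P')$-mass of $\{Y=y\}$. For such $y$ we have $\sum_z|P-P'|(z,y)\le2\vartheta(P+P')(y)$, which gives (4).

**A two-point bound.** Attach a leaf $B$ to an item $A$ by setting $P(B\mid A)=\frac12(1+bB\mathbf 1\{A=1\})$. This leaves the law of the other items unchanged. It is an Ising factor with coupling $J=\frac12\operatorname{artanh}b$, field $J$ on $B$, and added field $-\frac12\log\cosh2J$ on $A$. The score for $b$ is $\xi=\mathbf 1\{A=1\}B/(1+bB)$, and a message has Fisher information $I=\mathbb E(\mathbb E[\xi\mid Y])^2\lesssim1$.

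We may assume that $\alpha$ is below a small constant, and $b$ and all fields will be small. Then replacing $b$ by $b+6\alpha$ stays within (1) and moves $J$ by at least $3\alpha$. Each $P(y)$ is affine in $b$ and changes by a bounded factor. The KL divergence between the two laws of a message is therefore $O(\alpha^2I)$. An $\alpha$-accurate estimator distinguishes the two transcripts, so the chain rule and Pinsker's inequality give

$$\alpha^{-2}\lesssim N_0+\sum_{\text{private users}}\mathbb EI. \tag{5}$$

Finally, later messages depend on a user's $X$ only through her $Y$. Conditioning $X$ on the transcript is thus the same as conditioning on her channel and its output.

### Proof of Theorem 3.1

Let $A$ be uniform and attach $B$ as above. Fix a channel, and put $D_b(y)=\mathbb E_b[A\mid y]$ and $\dot P(y)=\partial_bP_b(y)$. Only outcomes with $A=1$ depend on $b$, so

$$b\dot P=P_bD_b-P_0D_0 .$$

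Take $b=c/\sqrt{1+M}$. Since $P_b\le2P_0$, the information at zero satisfies

$$I=\sum_y\dot P^2/P_0\lesssim b^{-2}(\varepsilon^2+\delta_0+\delta_b),\qquad \delta_b:=P_b(|D_b|>\varepsilon).$$

Now average over the choice of channel. Deniability gives $\mathbb E_0\delta_0\le m^{-3}$ and $\mathbb E_b\delta_b\le m^{-3}$. The likelihood ratio $dP_0/dP_b$ for $M$ users has second moment at most $(1+Cb^2)^M\lesssim1$ under $P_b$. By Cauchy–Schwarz, $\mathbb E_0\delta_b\lesssim m^{-3/2}\le\varepsilon^2$. Hence $\mathbb E_0I\lesssim\varepsilon^2(1+M)$. Also $I\lesssim1$, and (5) finishes the proof. $\square$

### Proof of Lemma 3.2

We use [14, Definitions 6–7 and Lemma 9] for the zero field model with coupling $-\beta$, keeping the terminals on one side. There are constants $q_-<q_+$ in $(-1,1)$ with the following property. For all $t$ and $\gamma$, some graph of degree at most $\Delta$ and size $\mathrm{poly}(t/\gamma)$ has $t$ terminals of degree at most $\Delta-1$. Their law is pointwise within a factor $1\pm\gamma$ of $\frac12(Q^++Q^-)$, where $Q^\pm$ is the product law with means $q_\pm$.

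The terminal law is invariant under a global flip for every $t$, which forces $q_\pm=\pm q$ with $q>0$. Take $\gamma=q/2$. The terminal law is then $k\cdot\frac12(Q^++Q^-)$, where $k\in[1-\gamma,1+\gamma]$ is flip invariant.

*Construction.* Let $L=\lceil C\log m\rceil$. Take a 3-regular edge expander on $2d$ nodes, and attach a path of $L$ new nodes to each. Replace every node by a gadget with $4L$ terminals. Replace every link by $L$ edges of coupling $\beta$ between unused terminals, treating all paths identically. One unused terminal at the end of each path is a port. The size is $d\,\mathrm{poly}(L)$, which allows the stated $d$.

Give each node a sign $s$ selecting $Q^s$. The weight of port values $a$ is $\sum_sZ(s,a)$. Here $Z(s,a)$ sums the product of all factors $Q^s$, $k$ and $e^{\beta\tau\tau'}$ over the remaining terminal spins $\tau$.

*The signs agree.* Let $s$ be nonconstant, let $\partial$ be its set of disagreeing links, and let $\sigma$ be its majority sign on the expander. By expansion, $O(|\partial|)$ ports lie in nodes of sign $-\sigma$. Delete the factors $k$ at these nodes and at the endpoints of $\partial$. This changes both $Z(s,a)$ and $Z(\sigma\mathbf 1,a)$ by a factor at most $C^{|\partial|}$.

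Each edge of a link in $\partial$ now factors out. It contributes $\cosh\beta\,(1-q^2\tanh\beta)$ to the first sum and $\cosh\beta\,(1+q^2\tanh\beta)$ to the second. Each port in a node of sign $-\sigma$ contributes a bounded ratio. The remaining sums are equal, by flipping the terminals in the nodes of sign $-\sigma$. Therefore

$$Z(s,a)\le(Ce^{-cL})^{|\partial|}Z(\sigma\mathbf 1,a).$$

There are at most $m$ links, and $\partial$ determines $s$ up to sign. So nonconstant $s$ contribute a fraction $O(me^{-cL})$ of the weight, uniformly in $a$.

*The ports decouple.* In $Z(\mathbf 1,a)$, sum out the unused terminals and treat the terminals of each link as one variable. Summing along a path gives a kernel $K(\omega,a_i)$ between its first link $\omega$ and its port. Up to positive diagonal factors, it is a product of $L$ matrices with entries in $[\frac12,\frac32]$. By Birkhoff's theorem ([18]), each such matrix contracts the projective metric by a factor of at least two.

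Hence $\log(K(\omega,1)/K(\omega,-1))$ varies by $O(2^{-L})$ with $\omega$. The ratio itself is within a factor $\frac{1+\gamma}{1-\gamma}$ of $\frac{1+q}{1-q}$. It follows that $K(\omega,a_i)=K_1(\omega)e^{\lambda a_i}(1+O(2^{-L}))$, with the same $\lambda\in[c,C]$ on every path.

Thus $Z(\mathbf 1,a)\propto e^{\lambda\sum a_i}(1+O(m2^{-L}))$. Since $Z(-\mathbf 1,a)=Z(\mathbf 1,-a)$, the lemma follows. $\square$

### Proof of Lemma 3.3

Let $\pi=\prod\pi_i$ be the law of $\theta$. Put $F=P_\theta(y\mid S=1)$ and $F_-=P_\theta(y\mid S=-1)$. By Jensen's inequality, $I_i$ is at most the average of the Fisher informations given the two types. The types are exchanged by $\lambda\to-\lambda$, so we treat $S=1$. Expectations below use $\theta\sim\pi$ and $Y\sim F$.

Use coordinates $(p_i,b_i)$, where $p_i=P(A_i=1\mid S=1)$. They range over a rectangle with sides of order $r$. The function $F$ is affine in each vector $z_i=(p_i,p_ib_i)$. Every outcome of a pair has probability $\gtrsim1$. Consequently, moving $\theta_i$ changes $F$ by a bounded factor, and $\nabla_{z_i}F$ and $\nabla_{z_i}\nabla_{z_j}F$ are $O(F)$. Define

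$$\bar F_i=\int F\,d\pi_i,\qquad \psi_i=(\sigma_i,\tau_i)=\nabla_{z_i}F/\bar F_i .$$

The vector $\psi_i$ is bounded and does not depend on $\theta_i$. Since $|\partial_{b_i}F|/F\lesssim|\tau_i|$, it suffices to bound $T=\sum_i\mathbb E\tau_i^2$.

*Step 1: a test that separates the types.* The probability $p_i^-=P(A_i=1\mid S=-1)$ satisfies

$$p_i/p_i^-=e^{4\lambda}+(1-e^{4\lambda})p_i .$$

Let $\chi_i$ be a smooth probability density compactly supported in the rectangle, with second derivatives $O(r^{-4})$. Define $H_i(\theta_i)$ by

$$\int H_i\varphi\,d\pi_i=\frac1{1-e^{4\lambda}}\int\chi_i\,\partial_{p_i}\Big(\frac{\partial_{b_i}\varphi}{p_i^-}\Big)\,dp_i\,db_i . \tag{6}$$

Integration by parts gives $|H_i|\lesssim r^{-2}$. The functional (6) vanishes on functions of $p_i$ and on $p_i^-b_i$, and it equals one on $p_ib_i$. Thus $\int H_iF\,d\pi_i=\tau_i\bar F_i$ and $\int H_iF_-\,d\pi_i=0$. With $D=1-F_-/F$, we obtain

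$$T=\mathbb E\Big[D\sum_iH_i\tau_i\Big]=\mathbb E\Big[D\Big(\sum_i\tau_i^2+\sum_iV_i\Big)\Big],\qquad V_i=(H_i-\tau_i)\tau_i .$$

On the event $|F-F_-|\le\varepsilon(F+F_-)$ we have $|D|\le\frac52\varepsilon\le\frac12$. Its complement contributes at most $2\delta$ to $\mathbb E|D|$, because $F|D|\le F+F_-$. Absorbing $T/2$ gives

$$T\lesssim\varepsilon\Big\|\sum_iV_i\Big\|_2+\delta dr^{-2}. \tag{7}$$

*Step 2: the cross terms.* Fix $i\ne j$. Condition on $Y$ and on all parameters except $\theta_i,\theta_j$, and write $\mathbb E_*$ for this conditional expectation. Center $z_i,z_j$ at their $\pi$-means. Normalized to have $\pi_i\pi_j$-integral one, $F$ has the form

$$F=(1+a\cdot z_i)(1+a'\cdot z_j)+z_i^{\mathsf T}\kappa z_j ,$$

where $a,a'\in\mathbb R^2$ and $\kappa\in\mathbb R^{2\times2}$ are bounded. Both parentheses are bounded below. We have

$$\psi_i=a+\frac{\kappa z_j}{1+a'\cdot z_j},\qquad \psi_j=a'+\frac{\kappa^{\mathsf T}z_i}{1+a\cdot z_i}. \tag{8}$$

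Put $t=a_2=\mathbb E_*\tau_i$ and $t'=a'_2=\mathbb E_*\tau_j$. With $\kappa_{2\cdot}$ the second row of $\kappa$ and $\kappa_{\cdot2}$ its second column, define

$$e_{ij}=|\kappa_{2\cdot}|+|t||\kappa|,\qquad e_{ji}=|\kappa_{\cdot2}|+|t'||\kappa| .$$

Consider the functional

$$\mathcal B(\varphi)=\iint F\,(H_i-\tau_i)(H_j-\tau_j)\,\varphi\,d\pi_i\,d\pi_j .$$

Expanding the product and applying (6) shows that $|\mathcal B(\varphi)|\lesssim\|\varphi\|_{C^4}$, with no power of $r$. For the same reason, replacing $F,\tau_i,\tau_j$ by their values at $\kappa=0$ changes $\mathcal B(1)$ by $O(|\kappa|)$. After this replacement the integral factorizes, and $\int(1+a\cdot z_i)(H_i-t)\,d\pi_i=0$. Hence $|\mathcal B(1)|\lesssim|\kappa|$.

By (8), $\|\tau_i-t\|_{C^4}\lesssim|\kappa_{2\cdot}|$ and $\|\tau_j-t'\|_{C^4}\lesssim|\kappa_{\cdot2}|$. Expanding $\tau_i\tau_j$ around $tt'$ therefore gives

$$|\mathbb E_*V_iV_j|=|\mathcal B(\tau_i\tau_j)|\lesssim|t'|e_{ij}+|t|e_{ji}+e_{ij}e_{ji}.$$

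Set $\mathcal E=\sum_{i\ne j}\mathbb Ee_{ij}^2$. We have $\mathbb Et^2\le\mathbb E\tau_i^2$ and $\mathbb EV_i^2\lesssim r^{-4}\mathbb E\tau_i^2$. By Cauchy–Schwarz,

$$\Big\|\sum_iV_i\Big\|_2^2\lesssim r^{-4}T+\sqrt{dT\mathcal E}+\mathcal E. \tag{9}$$

*Step 3: random parameters weaken correlations.* This is a weighted form of a familiar effect of random fields (compare [17]). Choose $K$ with $|\sigma_i|\le K$, and let $\Phi(\sigma,\tau)=\tau^2(8+\sigma^2/K^2)$. In direction $(Ku,v)$, its Hessian is at least

$$16v^2-8|v\tau u|+2\tau^2u^2\ \ge\ 4v^2+\tfrac23\tau^2u^2 .$$

Both $\bar F_i$ and $\bar F_i\psi_i$ are affine in $p_j$ and in $b_j$ separately. For either derivative, it follows that $\partial^2(\bar F_i\Phi(\psi_i))=\bar F_i\Phi''[\partial\psi_i,\partial\psi_i]$. Writing $\nabla_j$ for the gradient in $(p_j,b_j)$ and $\nabla_j^2$ for the Laplacian,

$$\nabla_j^2(\bar F_i\Phi(\psi_i))\gtrsim\bar F_i\big(|\nabla_j\tau_i|^2+\tau_i^2|\nabla_j\sigma_i|^2\big)\gtrsim\bar F_i\,e_{ij}^2 .$$

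The last step uses (8), the bound $|t-\tau_i|\lesssim|\kappa_{2\cdot}|$, and the invertibility of the Jacobian of $(p_j,b_j)\mapsto z_j/(1+a'\cdot z_j)$. That Jacobian has bounded entries and determinant $p_j(1+a'\cdot z_j)^{-3}\gtrsim1$.

Integrate against $\chi_j$ and put $K_j=\nabla^2\chi_j/\pi_j$. Since $\bar F_i$ varies by a bounded factor with $\theta_j$,

$$\mathbb Ee_{ij}^2\lesssim\mathbb E[K_j\Phi(\psi_i)].$$

The $K_j$ are independent, centered and $O(r^{-2})$. By Hoeffding's inequality, $\sum_{j\ne i}K_j\lesssim r^{-2}\sqrt{d\log d}=d\sqrt x$, except with probability $d^{-3}$. As $0\le\Phi(\psi_i)\lesssim\tau_i^2\lesssim1$, summing over $i$ gives $\mathcal E\lesssim d\sqrt x\,(T+1)$.

Since $r^{-4}\le dx$, the right side of (9) is $O(d(x+x^{1/4})(T+1))$. Substituting in (7) and solving for $T$ gives $T\lesssim\varepsilon^2d(x+x^{1/4})+1+\delta dr^{-2}$. $\square$

### Proof of Theorem 3.4

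Take the model of Lemma 3.2, with ports $A_1,\dots,A_d,A'_1,\dots,A'_d$. We may assume $M\le d$. Otherwise $\varepsilon^2x\ge1$, and the claim follows from (5) and $I\lesssim1$.

*The hard models.* Let $r=c/(\sqrt M\log m)$, and draw the $\theta_i=(b_i,h_i)$ independently and uniformly from $[-r,r]^2$. Put field $h_i$ on $A_i$, and then attach a leaf $B_i$ with parameter $b_i$. Pad the graph with isolated vertices.

These fields would unbalance the two types. To compensate, put a common field $f$ on every $A'_i$, chosen so that

$$\sum_i\ell(h_i)+d\,\ell(f)=0,\qquad \ell(h)=\log\frac{\cosh(h+\lambda)}{\cosh(h-\lambda)} .$$

The function $\ell$ is odd, with derivative of constant order on $[-1,1]$. Hence $|f|\le r$ always, and $|f|\lesssim r\sqrt{\log m/d}$ w.o.p.

By Lemma 3.2, up to a factor $1+O(m^{-10})$, the ports and leaves follow a mixture with a uniform type $S$. In this mixture $(A,B)$ obeys (2), and the $A'_i$ are conditionally independent with means $\tanh(f+S\lambda)$. Adjoin $S$ to the true model by using its conditional law given the ports in the mixture. Given the ports, the other gadget spins have a law that does not depend on $\theta$.

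*A reference experiment.* Let $P'$ use the exact mixture with $f=0$, together with the same prior and the same protocol. For $k\le M$ users, the log likelihood ratio between the two experiments is

$$f\sum(A'_i-S\tanh\lambda)+O(kdf^2+km^{-10}),$$

where the sum has $kd$ terms. By Hoeffding's inequality, it is $O(r\sqrt k\log m)$ w.o.p. under both.

Fix a private user. The earlier data that determine her channel thus have comparable densities in the two experiments, w.o.p. For her own data, (4) applies with $\vartheta=1/(10\sqrt M)\le\varepsilon$. The scores $\xi_i$ are bounded and the same in both experiments. Therefore

$$\mathbb EI_i\lesssim\mathbb E'I'_i+1/M. \tag{10}$$

*The type is hidden.* Let $\bar A=d^{-1}\sum_iA'_i$. In the true model $|\mathbb E_\theta\bar A|\lesssim r\le\varepsilon$. Deniability then gives $|\mathbb E_\theta[\bar A\mid Y]|\lesssim\varepsilon$, except with probability $m^{-3}$. The comparison above transfers this bound to $P'$, with failure probability $O(m^{-3})$.

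Under $P'$ we have $|\bar A-S\tanh\lambda|\lesssim\sqrt{\log m/d}\le\varepsilon$ w.o.p. By Markov's inequality, the posterior mean of this difference is also $O(\varepsilon)$ w.o.p. Consequently

$$P'\big(|\mathbb E'_\theta[S\mid Y]|>C\varepsilon\big)\lesssim m^{-3}. \tag{11}$$

*Applying Lemma 3.3.* In the reference experiment, condition on the types and ratings of the at most $M$ earlier users, and on the coins used to choose the channel. The channel is now fixed, and the posterior of $\theta$ is a product.

The log likelihood of each $\theta_i$ has gradient $O(\sqrt{M\log m})$ at the true value w.o.p., and Hessian $O(M)$ everywhere. Its oscillation over the square is therefore $O(1)$. So w.o.p. every posterior density is $\gtrsim r^{-2}$.

All spins other than $(A,B)$ can be generated from $(S,A,B)$ without knowing $\theta$, so we regard them as part of the channel. Apply Lemma 3.3 with $C\varepsilon\le1/5$, and average over the conditioning using (11). This gives

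$$\frac1d\sum_i\mathbb E'I'_i\lesssim\varepsilon^2(x+x^{1/4})+\frac1d+\frac1{m^3r^2},\qquad x=\frac{M^2\log^Cm}m .$$

The last two terms are $O(1/M)$. Combine this with (10), and average (5) over $\theta$ and $i$. $\square$

### Proof of Theorem 4.1

Every configuration of $(U,W)$ has probability $\gtrsim1$. Put $\rho(u,w)=P(u\mid w)/q(u\mid w)-1$. Then $1+\rho\in[c,C]$ always. By Hoeffding's inequality, $|\rho|\le Cr$ on all edges w.o.p. Fix public data with this property.

Let $\tilde J_e$ be the coupling in $q$. Apart from the coupling term, every term of $\log P(u\mid w)$ or $\log q(u\mid w)$ omits $u_i$ or $u_j$. So for every $w$,

$$\sum_uu_iu_j\log(1+\rho(u,w))=4(J_e-\tilde J_e). \tag{12}$$

*Accuracy.* Write $p=P(W=w)$ and $v=p\rho(u,w)$. The statistics (3) have means $\sum_{u,w}u_iu_jv$, $rv$ and $r^2p$, respectively. Averaging (12) over $w$ gives

$$4(J_e-\tilde J_e)=\mathbb Eg+\sum_{u,w}u_iu_j\Psi(v,p),\qquad \Psi(v,p)=p\log(1+v/p)-v .$$

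On the convex cone $\{p>0,\ |v|\le Crp,\ p+v\ge cp\}$ we have $|\partial_v\Psi|\lesssim r$ and $|\partial_p\Psi|\lesssim r^2$. Thus $\Psi$ is an $O(1)$-Lipschitz function of $(rv,r^2p)$. Extend it to the plane by projecting onto the closed cone in these coordinates.

Once $n$ exceeds a constant, averages of the messages estimate every mean with standard error $O(1/(\eta\sqrt n))$. Substituting them estimates $J_e$ to the same order. The public estimate $\tilde J_e$ has error $O(N_0^{-1/2})$ with probability $3/4$. Using whichever bound is smaller proves the accuracy claim.

*What one sign depends on.* Fix a user and an item $k$. Let $V$ consist of $X_k$ and all ratings outside the edges of her color. Given $V$, the signs $Y_e$ are independent. The mean $\mu_e(V)$ of $Y_e$ depends only on the boundary $W$ of $e$, and on $X_k$ if $k\in e$. By (12),

$$\mathbb E[g\mid W=w]=\sum_uu_iu_j\rho(u,w)=4(J_e-\tilde J_e)+O(r^2).$$

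Moreover,

$$\mathbb E[g\mid W=w,X_i=u_i]=\frac{\sum_{u_j}u_iu_j\rho(u,w)}{P(u_i\mid w)}=O(r).$$

The other statistics are bounded by $O(r)$ and have means $O(r^2)$ given $W$. The oscillation $a_e$ of $\mu_e$ therefore satisfies

$$a_e\lesssim\eta r^2\quad(k\notin e),\qquad a_e\lesssim\eta r\quad(k\in e). \tag{13}$$

At most one edge of her color contains $k$.

*Case (i).* Let $P'$ keep the law of $V$, but make the $Y_e$ independent of $V$ and of each other, with their original unconditional means. Given $V$, the log likelihood ratio is a sum of independent terms under either law. The terms have size $O(a_e)$ and mean $O(a_e^2)$.

By (13), $\sum_ea_e^2\lesssim\eta^2(r^2+mr^4)$. Under (i), Hoeffding's inequality bounds the absolute log likelihood ratio by $\varepsilon/10$ w.o.p. Now (4) gives $|\mathbb E[X_k\mid Y]-\mathbb EX_k|\le\varepsilon$ w.o.p. A union bound over $k$ finishes this case.

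*Case (ii).* Let $\Gamma(k,l)$ be the sum of $(\tanh\beta)^{\text{length}}$ over self-avoiding walks from $k$ to $l$. Below the threshold, $\sum_l\Gamma(k,l)\lesssim1$. For any set $\Lambda$ of items,

$$|\mathbb E[X_k\mid X_\Lambda]-\mathbb EX_k|\le2\sum_{l\in\Lambda}\Gamma(k,l). \tag{14}$$

This is a standard consequence of Weitz's theorem ([15]; see also [16]). That theorem identifies the conditional marginal at $k$ with the root marginal on the tree of self-avoiding walks. Copies of $\Lambda$ take their conditioned values, and leaves that close cycles take fixed values. Change the copies of $\Lambda$ one at a time. The spins from a changed copy to the root form a Markov chain, each step of which contracts total variation by a factor $\tanh\beta$ or better. This proves (14).

Fix a message $y$. Its likelihood $\prod_e\frac12(1+y_e\mu_e(V))$ is proportional to $\prod_e(1+\varphi_e(V))$, where $0\le\varphi_e\lesssim a_e\lesssim\eta r$. Under the posterior, draw a set $\mathcal S$ that, given $V$, contains each $e$ independently with probability $\varphi_e/(1+\varphi_e)$. The joint weight of $(V,\mathcal S)$ is proportional to $P(V)\prod_{e\in\mathcal S}\varphi_e(V)$.

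Condition on $\mathcal S$ and on the ratings that these $\varphi_e$ depend on. Then $V$ has its prior conditional law, so (14) applies. Each edge belongs to $\mathcal S$ with probability $O(\eta r)$, and each item is involved in a bounded number of the $\varphi_e$. Hence, for every $y$ and $k$,

$$|\mathbb E[X_k\mid y]-\mathbb EX_k|\lesssim\eta r\sum_l\Gamma(k,l)\lesssim\eta r .\qquad\square$$

### Proof of Theorem 2.2

For the left inequality in (a), use Theorem 4.1(ii) with $\eta=c\min\{1,\varepsilon/r\}$. The right inequality is Theorem 3.1 with $M=n_0$.

For the left inequality in (b), take the largest $\eta\le c$ allowed by Theorem 4.1(i), and note that $r^{-2}\ge N_0/\log m$. If $r^{-2}\le m$, then $r^2\le mr^4$, which gives the bound. If $r^{-2}>m$, a constant $\eta$ is allowed because $\varepsilon^2\ge m^{-1/2}$.

The remaining claims follow from Theorem 3.4.

For (b), take $M=n_0$. Then $x\ge1$ and $1/M\le\varepsilon^2$, so the coefficient of $n$ is $O(\varepsilon^2x)$. It is also $O(1)$ by (5).

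For (c), take $M=\max\{n_0,\varepsilon^{-2},m^{1/6}\}$. If the exponent in (c) is large enough, then $\varepsilon^2x\le\log^{-4}m$. Since $\varepsilon^2x^{1/4}\le(\varepsilon^2x)^{1/4}$, the coefficient of $n$ is $O(1/\log m)$.

For (d), take $M=\max\{\varepsilon^{-2},m^{1/6}\}\ge n_0+n$. The coefficient of $n$ is $O(m^{-1/6}\log^Cm)$, so all private users together contribute $O(1)$. $\square$
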